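# Convex QCQPs with Many Constraints Take $\tilde\Theta(\varepsilon^{-1/8})$ Matrix–Vector Products per Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Hessian–vector products per constraint are needed to solve a convex quadratically constrained quadratic program (QCQP) with many constraints. For normalized data, a randomized algorithm reaches accuracy $\varepsilon$ with $O((m\varepsilon^{-1/8}+\varepsilon^{-3})\log^6(2/\varepsilon))$ products, where $m$ is the number of constraints. The bound is independent of the dimension and needs neither a constraint qualification nor strong convexity. We also prove that every randomized algorithm needs $\Omega(m\varepsilon^{-1/8})$ products when $m$ and the dimension are large. The best earlier exponent known to us is $1/3$, which is optimal for general smooth convex constraints. Quadratic constraints are therefore polynomially easier. Randomization is essential, since deterministic algorithms need $\Omega(m\varepsilon^{-1/2})$ products.

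## 1 Introduction

We study the convex QCQP
$$
\begin{aligned}
\underset{x\in X}{\text{minimize}}\quad & f_0(x)\\
\text{subject to}\quad & f_i(x)\le 0,\quad i=1,\dots,m,
\end{aligned}
\qquad f_i(x)=\tfrac12x^TP_ix+q_i^Tx+r_i, \tag{1}
$$
where each $P_i\in\mathbb R^{n\times n}$ is positive semidefinite. In applications such as multiple kernel learning, the Hessians are too large to factorize, and the main expense is multiplying them by vectors. Chen and Liu [1] designed the distributed PC$^2$PM algorithm for this setting. Each of its iterations multiplies every Hessian by two vectors. They proved convergence and left the rate open. We address the question behind that one: *how many products does the best factorization-free method need?*

We assume that (1) is feasible, that $X$ is a closed convex subset of the unit ball, and that $0\preceq P_i\preceq I$ and $\|q_i\|\le1$. For radius $R$ and bounds $\|P_i\|\le L$, $\|q_i\|\le LR$, replace $\varepsilon$ by $\varepsilon/(LR^2)$. An *$\varepsilon$-solution* is a point $x\in X$ with $f_0(x)\le f^*+\varepsilon$ and $f_i(x)\le\varepsilon$ for all $i\ge1$. An algorithm knows $X$, the $q_i$ and the $r_i$. It accesses the Hessians only through *products* $(i,u)\mapsto P_iu$. We count products, in exact arithmetic, and do not charge for other computation.

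PC$^2$PM is an extragradient method, for which the standard rate [2] corresponds to $\tilde O(m\varepsilon^{-1})$ products. Accelerated methods need $\tilde O(m\varepsilon^{-1/2})$; see [3] and its references. Linear convergence is available under additional regularity, such as strict complementarity [4]. The closest work is that of Carmon, Jambulapati, Jin and Sidford [5, 6]. They minimize the maximum of $m$ smooth convex functions with $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ individual evaluations, and they show that the first term is optimal for that class. Their hard functions are not quadratic. Recent tight bounds for matrix games [7, 8] count products with a whole matrix of linear constraints, which is a different measure.

Our results are the following.

1. $O((m\varepsilon^{-1/8}+\varepsilon^{-3})\log^6(2/\varepsilon))$ products suffice (Theorem 1).
2. Deterministic algorithms need $\Omega(m\varepsilon^{-1/2})$ products (Proposition 3).
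3. Randomized algorithms need $\Omega(m\varepsilon^{-1/8})$ products when $n\ge m\ge m_0(\varepsilon)$ (Theorem 2).

The exponent comes from a balance. With $\tilde O(d)$ products one can sketch the quadratic form of $P_i+\varepsilon I$ within a factor $K\approx\varepsilon^{-1/2}/d$. We construct iterates along which such a sketch leaves only $\tilde O(K^{1/3})$ further products per constraint. The two costs agree at $d=\varepsilon^{-1/8}$.

Several ingredients come from earlier work. Selecting constraints from approximate values is central to [5, 6]. Our residual problem follows the pattern of iterative refinement [9], and our centers on dyadic time scales follow the prox multi-point method [7]. We also use gradients at running averages [10], exponential perturbations [11], random projections of quadratic forms [12], and sketches that only propose candidates for exact checking [13]. The lower bounds use chains spread over many functions [5, 14] and the reduction of adaptive products to block Krylov spaces [15].

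Section 2 describes the algorithm, and Section 3 analyzes its convergence. Section 4 implements it with few products. Section 5 gives the lower bounds, and Section 6 concludes. The longest proof is deferred to Appendix A.

## 2 Algorithm Description

Bisection on the objective value reduces (1) to feasibility problems. Until Section 4.3 we therefore seek $x\in X$ with $f_i(x)\le3\varepsilon$ for all *rows* $i=1,\dots,m$, where $0<\varepsilon\le1/2$. A row with $r_i<-2$ can be dropped, and a row with $r_i>2$ is infeasible. Hence we may assume $|f_i|\le4$ and $\|\nabla f_i\|\le2$ on $X$. The letter $C$ denotes absolute constants.

### 2.1 A Residual Problem

Fix a current point $x\in X$ and compute every $P_ix$. Write $\langle u,v\rangle_i=u^T(P_i+\varepsilon I)v$, with norm $\|\cdot\|_i$, and define
$$
s_i(z)=2\varepsilon-f_i(x)-\nabla f_i(x)^Tz,\qquad Z=\{z\in X-x:\ s_i(z)\ge\varepsilon\ \text{ for all } i\}.
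$$
The set $Z$ is known without further products. On it, $\|z\|\le2$ and $s_i(z)\le9$. We seek $z\in Z$ for which every ratio $\|z\|_i^2/s_i(z)$ is polylogarithmic in $1/\varepsilon$.

We work with a Lipschitz version of this ratio. For $\sigma\ge\varepsilon$, let
$$
\psi_i(y,\sigma)=\max\Big\{\langle u,y\rangle_i-\tfrac\sigma2\|u\|_i^2:\ \|u\|_i^2\le1/\varepsilon\Big\}. \tag{2}
$$
The maximizer is $u=y/\tau$, where $\tau=\max\{\sigma,\sqrt\varepsilon\|y\|_i\}$. Direct substitution gives
$$
\frac{\|y\|_i^2}{2\tau}\le\psi_i(y,\sigma)\le\frac{\|y\|_i^2}{2\sigma},\qquad \tau\le\sigma+2\varepsilon\psi_i(y,\sigma). \tag{3}
$$
As a function of $\|y\|_i^2$, the value $\psi_i$ is increasing with slope at most $1/(2\sigma)$.

For $z\in Z$, let $\omega_i(z)$, $u_i(z)$ and $\tau_i(z)$ be the value, the maximizer and the number $\tau$ at $(z,s_i(z))$. Set $u_i(0)=0$. For $\|u\|_i^2\le1/\varepsilon$, define the affine function
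$$
\ell_{i,u}(z)=\langle u,z\rangle_i-\tfrac12s_i(z)\|u\|_i^2 .
$$
It satisfies $\ell_{i,u}\le\omega_i$ on $Z$, and $\|\nabla\ell_{i,u}\|\le\sqrt{2/\varepsilon}+1/\varepsilon\le2/\varepsilon$.

### 2.2 A Multiscale Stochastic Gradient Algorithm

Choose powers of two $b_0\in[\varepsilon^{-5/2},2\varepsilon^{-5/2})$ and $N\in[6\varepsilon^{-3},12\varepsilon^{-3})$, and put $\lambda=\ln N$. For each length $b=b_0,2b_0,\dots,N$, partition $\{1,\dots,N\}$ into consecutive *blocks* of length $b$.

**Algorithm 1.** Choose $z_1\in Z$, and set $y_0=0$ and $\sigma_{i,0}=\varepsilon$. For $t=1,\dots,N$:

1. **Averaging.** Set $y_t=y_{t-1}+z_t/N$ and $\sigma_{i,t}=\sigma_{i,t-1}+s_i(z_t)/N$.
2. **Centers.** For each block $I$ starting at $t$, set $\bar z_I=0$ if $t=1$. Otherwise set $\bar z_I=z_s$, with $s$ uniform in the preceding block of the same length.
3. **Row selection.** Draw independent $\zeta_i=\min\{E_i,\lambda\}$, with $E_i$ standard exponential. Let $i_t$ be the first index maximizing the *score* $\psi_i(y_t,\sigma_{i,t})+\zeta_i$, and let $u_t$ be the corresponding maximizer in (2). Draw another row $j$ uniformly.
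4. **Update.** Set $z_{t+1}=\Pi_Z(z_t-G_t)$, where $\Pi_Z$ is the Euclidean projection and
$$
G_t=\frac1N\nabla\ell_{i_t,u_t}+\sum_{I\ni t}\frac1{|I|}\big(\nabla\ell_{j,u_j(z_t)}-\nabla\ell_{j,u_j(\bar z_I)}\big).
$$

Return $y_N$.

The sum over blocks damps the motion of $z_t$ on every time scale, in the geometry of a typical row. Apart from finding $i_t$, an iteration uses $O(\lambda)$ products.

## 3 Convergence Analysis

**Assumption 1.** There is $x^*\in X$ with $f_i(x^*)\le0$ for every row. We put $z^*=x^*-x$.

**Lemma 1.** *We have $z^*\in Z$ and $\omega_i(z^*)\le1$ for all $i$. If $\Theta\ge1$, $z\in Z$ and $\|z\|_i^2\le2\Theta s_i(z)$, then*
$$
f_i(x+z/\Theta)-2\varepsilon\le(1-1/\Theta)\,(f_i(x)-2\varepsilon).
$$

*Proof.* Feasibility gives $s_i(z^*)\ge2\varepsilon+\frac12z^{*T}P_iz^*\ge\frac12\|z^*\|_i^2$. With (3), this proves the first claim. The second follows from
$$
f_i(x+z/\Theta)=f_i(x)+\frac{2\varepsilon-f_i(x)-s_i(z)}{\Theta}+\frac{z^TP_iz}{2\Theta^2}.\qquad\square
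$$

For $z\in Z$ and $\bar z\in Z\cup\{0\}$, define $D_i(z,\bar z)=\omega_i(z)-\ell_{i,u_i(\bar z)}(z)$. This divergence controls the distance from $z$ to the line spanned by $\bar z$.

**Lemma 2.** $\|z-\tau_i(z)u_i(\bar z)\|_i^2\le2\tau_i(z)D_i(z,\bar z)$.

*Proof.* Write $u=u_i(z)$, $\bar u=u_i(\bar z)$ and $\tau=\tau_i(z)$. Since $z=\tau u$,
$$
D_i(z,\bar z)=\tfrac\tau2\|u-\bar u\|_i^2+\tfrac12(\tau-s_i(z))\big(\|u\|_i^2-\|\bar u\|_i^2\big).
$$
The last term is nonnegative, because $\tau>s_i(z)$ forces $\|u\|_i^2=1/\varepsilon$. $\square$

**Proposition 1.** *Let $B_i=\sum_I|I|^{-1}\sum_{t\in I}D_i(z_t,\bar z_I)$, summed over the blocks of all lengths. Then*
$$
\mathbb E\Big[\max_i\psi_i(y_N,\sigma_{i,N})+\frac1m\sum_iB_i\Big]\le C\lambda. \tag{4}
$$
*Consequently, with probability at least $7/8$, the point $y_N$ satisfies the hypothesis of Lemma 1 for all $i$, with $\Theta=C\lambda^2$.*

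*Proof.* We have $\|G_t\|\le10/(\varepsilon b_0)$, so $\sum_t\|G_t\|^2\le1200$. Nonexpansiveness of the projection gives
$$
\sum_tG_t^T(z_t-z^*)\le\tfrac12\|z_1-z^*\|^2+\tfrac12\sum_t\|G_t\|^2\le C. \tag{5}
$$
We bound the expectation of the left side from below.

Let $\Phi_t=\mathbb E_\zeta\max_i(\psi_i(y_t,\sigma_{i,t})+\zeta_i)$. Using the same $\zeta$, $i_t$ and $u_t$ as candidates at time $t-1$, we obtain
$$
\Phi_t-\Phi_{t-1}\le N^{-1}\,\mathbb E_\zeta\,\ell_{i_t,u_t}(z_t).
$$
Also $\ell_{i_t,u_t}(z^*)\le1$ and $\Phi_0\le\lambda$. Hence the first term of $G_t$ contributes at least $\mathbb E\Phi_N-\lambda-1$ in total.

For the other terms, use the identity
$$
\big(\nabla\ell_{j,u_j(z)}-\nabla\ell_{j,u_j(\bar z)}\big)^T(z-z^*)=D_j(z,\bar z)+D_j(z^*,z)-D_j(z^*,\bar z).
$$
For a fixed row $j$ and a block $I$ with successor $I'$ of the same length,
$$
\mathbb E\,|I|^{-1}\sum_{t\in I}D_j(z^*,z_t)=\mathbb E\,D_j(z^*,\bar z_{I'}).
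$$
At each length, the last two terms of the identity therefore telescope in expectation to at least $-D_j(z^*,0)=-\omega_j(z^*)\ge-1$. There are $O(\lambda)$ lengths. Averaging over $j$ and using (5) proves (4).

Finally, $y_N\in Z$ and $\sigma_{i,N}=\varepsilon+s_i(y_N)\le2s_i(y_N)$. By (3), $\|y_N\|_i^2\le2\psi(1+2\psi)\sigma_{i,N}$ with $\psi=\psi_i(y_N,\sigma_{i,N})$. Markov's inequality gives the last claim. $\square$

## 4 Implementation

A direct computation of $i_t$ takes $m$ products. We now find the same index, with high probability, while rarely touching most rows.

### 4.1 Sketching the Hessians

**Lemma 3.** *With $O(\lambda^2\varepsilon^{-1/8})$ products by $P_i$, one can construct an explicit random matrix $M_i\succ0$ with the following property. On any fixed subspace of dimension at most three, with probability at least $1-N^{-4}$,*
$$
\|u\|_i^2\le u^TM_iu\le K\|u\|_i^2,\qquad K=C\varepsilon^{-3/8}. \tag{6}
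$$

*Proof.* Put $\alpha=\varepsilon^{1/4}$. A function analytic and bounded by $M$ in a Bernstein ellipse of parameter $\rho$ has a degree-$d$ approximation with error at most $2M\rho^{-d}/(\rho-1)$ [16, Theorem 8.2]. Apply this to $\frac34(t+\alpha)^{-1/2}$ and the ellipse with foci $0,1$ passing through $-\alpha/2$. Here $\rho-1$ has order $\sqrt\alpha$. We obtain a polynomial $h$ of degree $O(\lambda\alpha^{-1/2})$ with
$$
\tfrac12\le h(t)\sqrt{t+\alpha}\le1\qquad(0\le t\le1).
$$

Let $\theta(t)=t^2h(t)^2+\varepsilon$, so $\theta(t)\le t+\varepsilon$. For $t\ge\alpha$ we have $\theta(t)\ge t/8$. For $t\le\alpha$ we have $\theta(t)\ge t^2/(8\alpha)+\varepsilon\ge t\sqrt{\varepsilon/(2\alpha)}$. Thus $t+\varepsilon\le K_0\theta(t)$, where $K_0=9+\sqrt{2\alpha/\varepsilon}$.

Draw $k=\lceil C\lambda\rceil$ standard Gaussian vectors $g_l$ and compute $a_l=P_ih(P_i)g_l$. On a fixed subspace of dimension at most three, $k^{-1}\sum_l(a_l^Tu)^2$ is within a factor two of $\|P_ih(P_i)u\|^2$, except with probability $e^{-\Omega(k)}$. Take
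$$
M_i=2K_0\Big(k^{-1}\sum_la_la_l^T+\varepsilon I\Big),\qquad K=4K_0.\qquad\square
$$

### 4.2 Lazy Evaluation of the Constraints

For a block $I=\{t_0+1,\dots,t_1\}$, let $V_I=\operatorname{span}(y_{t_0},\bar z_I)$. To *open* $I$ for row $i$ is to multiply these two vectors by $P_i$ and store the results.

At time $t$, each row $i$ visits the blocks containing $t$, from longest to shortest. At block $I$, it opens $I$ if it has not already done so. It then computes
$$
e=\min_{v\in V_I}(y_t-v)^TM_i(y_t-v)
$$
and the minimizer $v$. If $e\le\sigma_{i,t}$, the row stops. Otherwise it *fails* at $I$ and moves to the next length. At length $b_0$ it instead takes $v=y_{t_0}$ and $e=2\|y_t-v\|^2\le8(b_0/N)^2\le\varepsilon$, and stops.

The number
$$
U=2\langle v,y_t\rangle_i-\|v\|_i^2+e=\|y_t\|_i^2-\|y_t-v\|_i^2+e
$$
is available from stored products. If (6) holds on $V_I+\mathbb Ry_t$, then $\|y_t\|_i^2\le U\le\|y_t\|_i^2+\sigma_{i,t}$. Substituting $\max\{U,0\}$ for $\|y_t\|_i^2$ then overestimates the score by an amount in $[0,1/2]$.

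To find $i_t$, evaluate rows exactly, at one product each, in decreasing order of estimated score. Stop when the next estimate is smaller than the best exact score found. Among the evaluated rows, return the maximizer with the smallest index.

**Proposition 2.** *Under Assumption 1, with probability at least $3/4$, this implementation reproduces Algorithm 1 and uses $O(\lambda^2m\varepsilon^{-1/8}+\lambda\varepsilon^{-3})$ products.*

*Proof.* Consider the exact trajectory of Algorithm 1, which is independent of the sketches. Call a row *good* if (6) holds on $V_I+\mathbb Ry_t$ for all $I$ and $t\in I$. Given the trajectory, each row is bad with probability at most $N^{-2}$. Hence all the $i_t$ are good with probability at least $1-1/N$. On this event, each $i_t$ is evaluated before the search stops, so the implementation reproduces the trajectory. We bound the expected cost on this event.

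A bad row costs $O(N)$ products besides its sketch, which contributes $O(m)$ in expectation.

*Exact evaluations.* A good row is evaluated only if its score is within $1$ of the maximum. For every real $a$,
$$
\Pr(\zeta_i\ge a-1)\le \mathrm e\Pr(\zeta_i>a)+\mathrm e^{1-\lambda}.
$$
Condition on the other perturbations and sum over $i$. At most one row is a strict maximizer, so the expected number of such rows is at most $\mathrm e(1+m/N)$. Over all iterations this is $O(N+m)$.

*Opened blocks.* Fix a good row $i$. For $I=\{t_0+1,\dots,t_1\}$, put
$$
\alpha_I=\ln\frac{\sigma_{i,t_1}}{\sigma_{i,t_0}}+\frac2N\sum_{s\in I}\omega_i(z_s),\qquad \beta_I=\frac1{|I|}\sum_{s\in I}D_i(z_s,\bar z_I).
$$
For $t\in I$, inequality (3) and $\sigma_{i,t}\ge\varepsilon$ give
$$
\gamma:=\frac1N\sum_{s=t_0+1}^t\tau_i(z_s)\le\sigma_{i,t}-\sigma_{i,t_0}+\frac{2\varepsilon}N\sum_{s\in I}\omega_i(z_s)\le\sigma_{i,t}\alpha_I .
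$$
The point $v=y_{t_0}+\gamma u_i(\bar z_I)$ lies in $V_I$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$
\|y_t-v\|_i^2\le2\gamma\,\frac{|I|}N\,\beta_I .
$$
A failure at $I$ therefore implies $1<2K(|I|/N)\alpha_I\beta_I$.

Over the blocks of one length $b$, we have
$$
\sum\beta_I\le B_i,\qquad \sum\alpha_I\le A_i:=\ln(10/\varepsilon)+2B_i.
$$
The second bound holds because the longest block contributes $N^{-1}\sum_s\omega_i(z_s)$ to $B_i$. If the row fails at $k$ blocks of length $b$, Cauchy–Schwarz gives $k^2\le2K(b/N)A_iB_i$. Also $k\le N/b$. Multiplying these bounds gives
$$
k^3\le2KA_iB_i\le KA_i^2 .
$$
Every opened block other than the longest is one of the two halves of a failed block. By (4) and Jensen's inequality, the expected total number of openings is $O(\lambda^{5/3}mK^{1/3})=O(\lambda^2m\varepsilon^{-1/8})$.

Add the cost of the sketches and the $O(\lambda N)$ products in the updates, and apply Markov's inequality. $\square$

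### 4.3 Stopping Criteria and Total Cost

**Theorem 1 (Upper bound).** *For $0<\varepsilon\le1$, a randomized algorithm finds an $\varepsilon$-solution of (1) with probability at least $2/3$, using at most*
$$
C\big(m\varepsilon^{-1/8}+\varepsilon^{-3}\big)\log^6(2/\varepsilon)
$$
*products.*

*Proof.* Consider first a feasibility problem with $\varepsilon\le1/2$. Run the implementation above with fresh randomness. Abort the call if $Z$ is empty or the cost exceeds the bound in Proposition 2. Otherwise evaluate all rows at $x+y_N/\Theta$, and move there if $\max_if_i$ decreases.

If the system is feasible, each call achieves the contraction in Lemma 1 with probability at least $1/2$. By Chernoff's bound, $C\lambda^3$ calls produce a point with $\max_if_i\le3\varepsilon$, except with probability $\varepsilon^{10}$. If they do not, declare the system infeasible.

For (1), subtract $r_0$ from the objective, so that $f^*\in[-2,2]$. Bisect on $c\in[-2,2]$, starting with $c=2$, and apply this test to the rows $f_0-c,f_1,\dots,f_m$. After $O(\lambda)$ tests, the interval has length at most $\varepsilon$. Unless some declaration of infeasibility was wrong, the last accepted point is a $4\varepsilon$-solution. Replace $\varepsilon$ by $\varepsilon/4$. $\square$

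The Hessians enter only through products, so the column-wise storage scheme of [1] applies unchanged.

## 5 Lower Bounds

In this section $X$ is the unit ball and the objective is linear.

### 5.1 Deterministic Algorithms

The following is an adaptation of the finite-sum construction in [14].

**Proposition 3.** *For $m\ge2$, small $\varepsilon$ and large $n$, every deterministic algorithm needs $\Omega(m\varepsilon^{-1/2})$ products.*

*Proof.* Split the products into $T$ rounds of $\lfloor m/2\rfloor$ each, and let $S_j$ be the set of rows not queried in round $j$. Fix a unit vector $v_1$. After round $j$, choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to all queries so far. Choose $v_{T+1}$ orthogonal to the output $x$ as well. Define
$$
f_0(x)=-v_1^Tx,\qquad f_i(x)=\tfrac18\sum_{j:\,i\in S_j}\big((v_j-v_{j+1})^Tx\big)^2 .
$$
The Hessians have norm at most one. Answers in round $j$ involve only terms with index below $j$, so the construction is consistent.

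The normalized sum of the $v_j$ shows that $f^*\le-(T+1)^{-1/2}$. Since $|S_j|\ge m/2$, the average of the $f_i(x)$ is at least $(v_1^Tx)^2/(16T)$. An $\varepsilon$-solution therefore requires $T=\Omega(\varepsilon^{-1/2})$. $\square$

### 5.2 Randomized Algorithms

A chain of rank-one Hessians is easy for a randomized algorithm. One product $P_ig$ with Gaussian $g$ reveals, for any vector $v$ found later, whether $P_iv=0$. We therefore hide each link inside a matrix whose spectrum defeats low-degree sketches.

Fix an integer $T\ge1$. With a large absolute constant $C_1$, and then a small absolute constant $c_0$, set
$$
\delta=c_0T^{-5},\qquad b=C_1\delta^2T,\qquad \kappa=\frac1{256T^3},\qquad \varepsilon_T=\frac{\kappa\delta}4 .
$$
Let $t_k=\sin^2\frac{(2k-1)\pi}{4T}$ for $k=1,\dots,T$. Define a probability measure $\nu$ with mass $b/(Tt_k^2)$ at $t_k$, mass $\nu_\delta=\varepsilon_T/2$ at $\delta$, and the remaining mass $\nu_0$ at zero. Since $t_k\ge((2k-1)/(2T))^2$, the nodes $t_k$ carry mass at most $17bT^3$ and first moment at most $5bT$. For small $c_0$ we therefore have
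$$
\delta<t_1,\qquad \nu_0\ge\tfrac12,\qquad \int t\,d\nu\le\varepsilon_T. \tag{7}
$$

Let $\Delta$ be an $n\times n$ diagonal matrix with these eigenvalues, in proportions converging to $\nu$ as $n\to\infty$. Let $\mu$ be the law of $O^T\Delta O$, with $O$ Haar orthogonal. Define a function $a$ on the spectrum by
$$
a(0)=-\frac{\nu_0-\kappa}{\nu_0},\qquad a(\delta)=\frac{\nu_0-\kappa}{\nu_\delta},\qquad a(t_k)=0 .
$$
Then $1+a>0$ and $\int a\,d\nu=0$.

Given $P$, let $Q_P$ be the law of a vector with the direction of $N(0,I+a(P))$ and an independent $\chi_n$ length. Let $\Lambda(P,w)$ be its density with respect to $N(0,I)$. By rotation invariance, $\int\Lambda(P,w)\,d\mu(P)=1$ for $w\ne0$. To *plant* $w$ is to draw $P$ from $\Lambda(P,w)\,d\mu(P)$.

Now draw independent $v_1,\dots,v_{T+1}\sim N(0,I)$, and put $w_j=(v_j-v_{j+1})/\sqrt2$. Choose distinct rows $c_1,\dots,c_T$ uniformly. Plant $w_j$ in row $c_j$, and draw the other Hessians from $\mu$, all conditionally independently. The instance is
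$$
\underset{\|x\|\le1}{\text{minimize}}\ -v_1^Tx/\|v_1\|\quad\text{subject to}\quad\tfrac12x^TP_ix\le\varepsilon_T,\quad i=1,\dots,m. \tag{8}
$$
It satisfies Slater's condition.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every $0<\varepsilon\le c$ there is $m_0(\varepsilon)$ such that, whenever $n\ge m\ge m_0(\varepsilon)$, any randomized algorithm that finds an $\varepsilon$-solution of every instance of (1) with probability at least $2/3$ uses at least $cm\varepsilon^{-1/8}$ products in the worst case.*

The proof is in Appendix A.

## 6 Conclusion and Future Work

As the number of constraints grows, the optimal number of products per constraint is $\varepsilon^{-1/8}$, up to powers of $\log(1/\varepsilon)$. The corresponding exponent is $1/3$ for general smooth convex constraints and $1/2$ for deterministic methods.

The result leaves three matters open. First, because of its additive term, Theorem 1 improves on [6] only when $m$ exceeds about $\varepsilon^{-8/3}$, and the optimal cost for moderate $m$ is unknown. Second, our proof does not quantify $m_0(\varepsilon)$. Third, we have not optimized the projections and vector operations or studied finite precision, so we make no claim about practical running time.

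## Appendix A Proofs in Section 5

Throughout, $T$ is fixed and $\eta=1/30$. Limits are taken along an arbitrary sequence of algorithms and sizes with $n\ge m\to\infty$. For a subspace $Y$, write $A(P,Y)=\Pi_Ya(P)\Pi_Y$. Total variation distance is denoted by $\mathrm{TV}$.

### A.1 Three Lemmas

**Lemma 4.** *Let $Q_P^Y$ be the average of $Q_P$ over the orthogonal maps fixing $Y$ pointwise. Uniformly over $P$ and over $Y$ of bounded dimension,*
$$
\mathrm{TV}\big(Q_P^Y,N(0,I+A(P,Y))\big)=o(1).
$$
*In particular, $\mathrm{TV}(Q_P^Y,N(0,I))\le2\|A(P,Y)\|_F+o(1)$.*

*Proof.* Both laws in the display are determined by the law of $(\Pi_Yw,\|w\|)$. Let $h\sim N(0,I+a(P))$ and $y=\Pi_Yh$. Write $h=Jy+h'$, with $h'$ independent of $y$. The spectrum of $I+a(P)$ lies in a fixed compact subset of $(0,\infty)$, and its normalized trace tends to one. Hence $J$ is bounded and $\|h'\|/\sqrt n\to1$ in probability.

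Under $Q_P$, we have $\Pi_Yw=\rho y/\|Jy+h'\|$, where $\rho=\|w\|\sim\chi_n$. Given typical $(\rho,h')$, this map of $y$ converges to the identity in $C^1$ on bounded sets. By change of variables, $(\Pi_Yw,\|w\|)$ is within $o(1)$ in total variation of the independent pair $(y,\rho)$. The same holds for the Gaussian law, because $\chi^2_{n-\dim Y}$ shifted by a bounded amount is within $o(1)$ of $\chi^2_n$.

The last claim follows from Pinsker's inequality when $\|A\|_F\le1/2$, and is trivial otherwise. $\square$

**Lemma 5.** *If $P_1,\dots,P_m$ are independent with law $\mu$, then for fixed $B$,*
$$
\sup_{\dim Y\le B}\ \frac1m\sum_i\|A(P_i,Y)\|_F\to0\quad\text{in probability}.
$$

*Proof.* Let $\tilde A_i$ be the traceless part of $a(P_i)$. It differs from $a(P_i)$ by $o(1)I$. For a fixed unit vector $u$, concentration on the sphere shows that $u^T\tilde A_iu$ is centered and subgaussian with variance proxy $O(1/n)$. A union bound over all $2^m$ sign patterns and a $1/4$-net of size $9^n$ gives
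$$
\max_{\pm}\Big\|\sum_i\pm\tilde A_i\Big\|=O(\sqrt m)
$$
with probability $1-o(1)$. Hence $m^{-1}\sum_i|u^Ta(P_i)u'|=o(1)$ uniformly over unit vectors $u,u'$. Sum over pairs from an orthonormal basis of $Y$. $\square$

**Lemma 6.** *Let $P\sim\mu$. Suppose a procedure, with side information independent of $P$, makes at most $T$ adaptive products. Let $Y$ be the span of its queries and answers. If $C_1$ is large enough, then $\|A(P,Y)\|_F\le\eta/2$ with probability $1-o(1)$.*

*Proof.* *Reduction to polynomials.* Write $P=O^T\Delta O$ and reveal $O$ only on the span of the queries and answers so far. The rest of $O$ remains Haar distributed. The new component of each rotated query therefore has a uniform direction, and can be generated by projecting a fresh Gaussian vector $g_k$.

It follows that $OY$ lies in the image of a space $\mathcal Y$ of $\mathbb R^T$-valued polynomials under
$$
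p\mapsto n^{-1/2}\sum_{k=1}^Tp^{(k)}(\Delta)g_k .
$$
The space $\mathcal Y$ is built from the constants by $T$ successive additions of a polynomial $tp_k(t)$, with $p_k$ in the space built so far.

Give the polynomials of degree at most $T$ the $L^2(\nu)$ inner product, which is nondegenerate because $\nu$ has $T+2$ atoms. By the law of large numbers, the map above is asymptotically an isometry on this whole space. Likewise, the bilinear form of $a(\Delta)$ converges to
$$
(\nu_0-\kappa)\big(p(\delta)^T\tilde p(\delta)-p(0)^T\tilde p(0)\big). \tag{9}
$$
Let $Ep=p(\delta)-p(0)$ for $p\in\mathcal Y$. Since $\|p(0)\|\le\sqrt2\|p\|_\nu$, the form (9) on $\mathcal Y$ has Frobenius norm at most $\|E\|_F^2+2\sqrt2\|E\|_F$. It therefore suffices to prove $\|E\|_F^2\le108/C_1$.

*A trace identity.* Substitute $t=(2-\xi-\xi^{-1})/4$. A vector polynomial then has the form $q=\sum_{j\in\mathbb Z}q_{|j|}\xi^j$. Put $q_+=\sum_{j\ge0}q_j\xi^j$, and let $S$ be the backward shift of coefficients. Then
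$$
4(tq)_+=2q_+-\xi q_+-Sq_+-q_1 .
$$
Let $\mathcal W$ be spanned by the constants and the $T$ polynomials $\xi(p_k)_+$. By induction, $\mathcal W$ is invariant under $S$ and contains $p_+$ for all $p\in\mathcal Y$. Its dimension is at most $2T$.

Give $\mathcal W$ the Euclidean inner product of coefficients. For an orthonormal basis $\{\phi\}$ and $|\xi|=1$,
$$
\sum_\phi\|\phi(\xi)\|^2=\dim\mathcal W+2\sum_{l\ge1}\operatorname{Re}(\xi^l)\operatorname{tr}(S^l|_{\mathcal W})=\dim\mathcal W, \tag{10}
$$
because $S$ is nilpotent on $\mathcal W$.

*Conclusion.* For $p\in\mathcal Y$, let $q=(p-p(0))/t$. This is a combination of the $p_k$, so $q_+\in\mathcal W$ and $\deg q<T$. Gauss–Chebyshev quadrature at the nodes $t_k$ is exact for $\|q\|^2$. Hence
$$
b\|q_+\|^2\le\frac bT\sum_k\|q(t_k)\|^2\le\|p-p(0)\|_\nu^2\le6\|p\|_\nu^2 .
$$
Choose $|\xi|=1$ corresponding to $t=\delta$. Then $Ep=\delta\,(q_+(\xi)+q_+(\bar\xi)-q_+(0))$. Each of these three evaluations has Frobenius norm at most $\sqrt{2T}$ on $\mathcal W$, the first two by (10). Thus $\|E\|_F^2\le\delta^2(6/b)\cdot18T=108/C_1$. $\square$

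### A.2 Proof of Theorem 2

We show that an algorithm making at most $\eta mT/2$ products finds an $\varepsilon_T$-solution of (8) with probability at most $1/5+o(1)$. Since $\varepsilon_T$ is a constant multiple of $T^{-8}$, the theorem follows by taking the largest $T$ with $\varepsilon_T\ge\varepsilon$.

**Step 1: every solution correlates with $v_{T+1}$.** The statements in this step hold with probability $1-o(1)$.

The sum $\sum_jv_j$ is independent of all the $w_j$, and hence of the Hessians. By (7) and concentration on the sphere, its normalization is feasible. So an $\varepsilon_T$-solution $x$ has $v_1^Tx/\sqrt n\ge1/(2\sqrt T)$.

The projection of $w_j/\sqrt n$ on $\ker P_{c_j}$ has squared norm $\kappa+o(1)$. All nonzero eigenvalues are at least $\delta$, and $x^TP_{c_j}x\le4\varepsilon_T=\kappa\delta$. Thus $|w_j^Tx|/\sqrt n\le2\sqrt\kappa+o(1)$. Summing over $j$ gives
$$
v_{T+1}^Tx/\sqrt n\ge1/(4\sqrt T). \tag{11}
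$$

**Step 2: stages and likelihoods.** The *record* of a row is its list of queries and answers. The run starts in stage 1. Stage $l\le T$ ends when, during that stage, the algorithm submits a query to row $c_l$. Stage $l+1$ then begins by redrawing $P_{c_l}$ from the law with $w_l$ planted, conditioned on its record, before answering. If the algorithm halts, the current stage ends and the later ones are empty.

Let $\mathbb P_j$ be the law of this process when initially only $w_1,\dots,w_j$ are planted. Under $\mathbb P_T$, redrawing does not change the law of the run, so $\mathbb P_T$ describes the algorithm on (8). Expectations without a subscript refer to $\mathbb P_0$, and $P_i$ below denotes the initial matrix.

Let $\mathcal F_l$ be generated by all the indices $c_j$, the vectors $v_1,\dots,v_{l-1}$, and the history before stage $l$. We use two independence facts.

- Under $\mathbb P_0$, the vectors $v_l,\dots,v_{T+1}$ are independent of $\mathcal F_l$.
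- Under $\mathbb P_j$ with $j<l$, the index $c_l$ is uniform on $m-T+1$ rows, given the other indices, the initial matrices, the vectors and the history before stage $l$.

Let $Y_l$ be the span of the record of row $c_l$ before stage $l$. Let $L_l(w)$ be the mean of $\Lambda(P,w)$ under $\mu$ conditioned on that record, and abbreviate $L_l=L_l(w_l)$. Given the history, indices and vectors, the initial matrices are independent, each conditioned only on its own record. The density of $\mathbb P_j$ with respect to $\mathbb P_0$ on these data is therefore
$$
\Gamma_j=L_1\cdots L_j,\qquad \Gamma_0=1 .
$$

The conditioned law of $P_{c_l}$ is invariant under orthogonal maps fixing $Y_l$. So $L_l(\cdot)$ is the density of a mixture of the laws $Q_P^{Y_l}$. Moreover $\mathbb E\dim Y_l=O(T)$. By Lemma 4, $L_l$ is within $o(1)$ in $L^1$ of a mixture of Gaussian density ratios that depends on $w_l$ only through $\Pi_{Y_l}w_l$. In bounded dimension, these Gaussian ratios form a compact subset of $L^1$. Hence $L_l$ is uniformly integrable along our sequence.

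**Step 3: later links are invisible.** Call a uniformly bounded variable $\varphi$ *$l$-local* if, up to an error tending to zero in $\mathbb P_0$-probability, it is determined by $\mathcal F_l$ and $\Pi_Yv_l,\dots,\Pi_Yv_{T+1}$. Here $Y$ must have dimension bounded in probability, and must be determined by the history before stage $l$ and the indices other than $c_l$. Products of $l$-local variables are $l$-local.

We claim that $\Gamma_l$ is uniformly integrable, and that
$$
\mathbb E_l\varphi-\mathbb E_{l-1}\varphi\to0\qquad\text{for every $l$-local }\varphi. \tag{12}
$$

Given $\mathcal F_l$, weighting by $L_l$ changes the law of $w_l$ and leaves the orthogonal combinations of $v_l,\dots,v_{T+1}$ unchanged. By Lemma 4, the expected total variation change in their projections on $Y$ is at most
$$
\mathbb E\min\{1,2\|A(P_{c_l},Y)\|_F\}+o(1).
$$
This tends t zero by Lemma 5 and the uniformity of $c_l$. Uniform integrability of $L_l$ absorbs the error allowed in the definition of locality. Thus
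$$
\mathbb E[\varphi(L_l-1)]\to0. \tag{13}
$$

Now use induction on $l$. For fixed $R$, the variable $\min\{\Gamma_{l-1},R\}$ is $l$-local, with subspace $Y_{l-1}$. Apply (13) to it and use $\mathbb E\Gamma_l=\mathbb E\Gamma_{l-1}=1$ to obtain
$$
\mathbb E\big[(\Gamma_{l-1}-R)_+L_l\big]=\mathbb E(\Gamma_{l-1}-R)_++o(1). \tag{14}
$$
Since $\Gamma_l\le RL_l+(\Gamma_{l-1}-R)_+L_l$, this proves uniform integrability. Applying (13) to $\varphi\min\{\Gamma_{l-1},R\}$, using (14), and letting $R\to\infty$ proves (12).

**Step 4: most stages are long.** Let $n_j$ be the number of queries submitted in stage $j$, with $n_0=0$. Let $S_j$ be the event that stage $j$ reaches row $c_j$ within $\eta m$ queries. This event belongs to $\mathcal F_{j+1}$, so (12) gives
$$
\mathbb P_T(S_j)=\mathbb P_j(S_j)+o(1)\le\mathbb P_{j-1}(S_j)+\mathbb E_{j-1}(1-L_j)_++o(1). \tag{15}
$$
The first term on the right is at most $\eta+o(1)$, by uniformity of $c_j$. The second vanishes for $j=1$.

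For $j\ge2$, define $L_j'$ like $L_j$, but from the record of row $c_j$ before stage $j-1$. The two agree unless that row is queried during stage $j-1$. Under $\mathbb P_{j-1}$, this has probability at most
$$
\mathbb E_{j-1}n_{j-1}/m+o(1)=\mathbb E_Tn_{j-1}/m+o(1).
$$

The variable $(1-L_j')_+$ is $(j-1)$-local, so its mean may be computed under $\mathbb P_{j-2}$, up to $o(1)$. Under that law, $w_j$ is standard Gaussian and independent of the record. The conditional mean is then the total variation distance between $N(0,I)$ and the law with density $L_j'$ relative to it.

Under $\mathbb P_{j-2}$, the record contains more than $T$ queries with probability at most $\eta/2+o(1)$. Otherwise, Lemmas 4 and 6 bound the distance by $\eta$ plus an error tending to zero in $\mathbb P_0$-probability. Uniform integrability transfers this bound to $\mathbb P_{j-2}$.

Summing (15), and using $\sum_jn_j\le\eta mT/2$, we obtain
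$$
\sum_j\mathbb P_T(S_j)\le3\eta T+o(1).
$$
If all $T$ stages reach their rows within the budget, then at least $T/2$ of the events $S_j$ occur. By Markov's inequality, this has probability at most $6\eta+o(1)=1/5+o(1)$.

Otherwise the output is determined by $\mathcal F_{T+1}$, which is independent of $v_{T+1}$ under $\mathbb P_0$. The probability that this case occurs and (11) holds is then $o(1)$ under $\mathbb P_0$. It is also $o(1)$ under $\mathbb P_T$, by uniform integrability of $\Gamma_T$. Together with Step 1, this bounds the success probability by $1/5+o(1)$. $\square$
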